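\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\U}{\mathsf{U}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\eps}{\varepsilon}

\title{Locality Guarantees Equilibria in Two-Type Swap Schelling Games\\ on Large Graphs of Bounded Genus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In a Swap Schelling Game, agents of several types occupy the vertices of a graph, and two agents trade places if both obtain a larger fraction of neighbors of their own type. Equilibria can fail to exist even on trees. Bilò, Bilò, Lenzner and Molitor introduced the local game, in which only neighbors may swap, and asked whether this restriction guarantees an equilibrium. They proved that it does on trees, on almost regular graphs and on certain grids.

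We show that for two types and large graphs, a topological assumption alone suffices. For every fixed surface, all but finitely many connected graphs that embed in it have a local swap equilibrium, whatever the sizes of the two types are. In particular, this holds for all sufficiently large planar graphs, with no condition on the degrees. The restriction to neighbors cannot be relaxed: if swaps at distance two are allowed, then infinitely many planar graphs carry a game without an equilibrium. For any fixed number of types, we obtain local equilibria of almost optimal social welfare on minor-free graphs of sublinear maximum degree. For planar graphs with a fixed degree bound of at least four, we show that the largest swap radius which guarantees existence is logarithmic in the number of agents.
\end{abstract}

\section{Introduction}
In many cities, people of similar background live close to each other. Schelling~\cite{Sch71} explained how such patterns arise from mild individual preferences: agents of two types live on a line or on a checkerboard, and they move when too few of their neighbors resemble them. In the game-theoretic version of his model, the city is a graph and the agents choose their locations strategically. If no location is vacant, then an agent can only move by swapping with someone who also gains. The outcomes predicted by this model are its equilibria, so it is a basic task to find out on which graphs they exist.

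If arbitrary agents may swap, then a tree with ten vertices can already lack an equilibrium~\cite{AEGV}. Taking up a proposal of Schelling, Bilò, Bilò, Lenzner and Molitor~\cite{BBLM} restricted swaps to neighboring agents. They showed that this restores existence on trees, and they asked whether local equilibria exist on all graph classes. Their other positive results need almost equal degrees or the exact shape of a grid. The neighborhood graph of a city has none of these properties. It does, however, come from a map. We prove that for two types and a large city, this is enough.

\subsection{Model, Definitions and Notation}
We use the model of~\cite{AEGV,BBLM}. A \emph{Swap Schelling Game with $k$ types ($k$-SSG)} consists of a connected simple graph $G=(V,E)$ with $n$ vertices and of positive integers $t_1,\dots,t_k$ with sum $n$. There are $t_i$ agents of type $i$, and each vertex holds one agent. We treat a strategy profile as a coloring of $V$ that uses color $i$ exactly $t_i$ times. For $k=2$ the colors are orange and blue, and $o\le n/2$ is the number of orange agents.

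Let $\delta_v$ be the degree of $v$, let $\Delta$ be the maximum degree, and let $n_v(i)$ be the number of neighbors of $v$ with color $i$. If $v$ has color $i$, then its agent has \emph{utility} $\U_v=n_v(i)/\delta_v$. The \emph{social welfare} is $\sum_v\U_v\le n$. A swap of two agents is \emph{profitable} if it strictly increases both utilities. A profile is an \emph{equilibrium of radius $r$} if no two agents at distance at most $r$ have a profitable swap. It is a \emph{local swap equilibrium} if $r=1$, and a \emph{swap equilibrium} if $r=\infty$.

We also consider colorings with incorrect numbers of agents. An edge is \emph{stable} if the swap along it is not profitable. Monochromatic edges are always stable. For two colors, the \emph{deficit} $\df(v)$ is the number of neighbors of $v$ of the other color minus the number of neighbors of its own color, or $0$ if this difference is negative. A vertex with deficit $0$ is \emph{happy}.

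The \emph{width} of an ordering of $V$ is the largest number of edges leaving a prefix, and the \emph{cutwidth} of $G$ is the smallest width of an ordering. We measure surfaces by their Euler genus $g$. Planar graphs correspond to $g=0$.

\subsection{Related Work}
Strategic versions of Schelling's model on graphs were studied by Chauhan et al.~\cite{CLM} and by Elkind et al.~\cite{EGISV}. Echzell et al.~\cite{E19} proved that profitable swaps converge on regular graphs. Agarwal et al.~\cite{AEGV} found games on trees without swap equilibria. They and Kreisel et al.~\cite{KBFN} showed that deciding existence is NP-hard. Later work considered single-peaked utilities~\cite{Peak} and continuous types~\cite{Cont}.

The closest work is that of Bilò et al.~\cite{BBLM}. They proved that swap equilibria exist if the degrees differ by at most one, on $4$-grids, and for two types on $8$-grids. They also proved that local swap equilibria exist on trees. We are not aware of a published existence result for the local game that covers planar graphs, even under a degree bound.

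A coloring in which all vertices are happy is known in graph theory as an internal partition~\cite{BL}. Stiebitz~\cite{Sti} proved that nontrivial partitions with bounded deficits exist, without controlling the sizes of the parts. For parts of equal size, Ma and Wu~\cite{MW} guarantee each vertex of large degree about a quarter of its neighbors. Anastos et al.~\cite{ACKK} make all but a small fraction of the vertices happy in graphs of bounded degree. We need prescribed sizes and can afford no exceptional vertex.

We borrow several standard ideas from this area. These are local search on the cut size, monotone recoloring in two phases, and the completion of an approximate solution by reserved structures, which~\cite{ACKK} suggests for internal partitions. We also use the edge separator theorem of Joret, Lochet and Seweryn~\cite{JLS}. For fixed $s$, it finds in polynomial time $O(\sqrt{\Delta n})$ edges of a $K_s$-minor-free graph whose removal leaves components with at most $n/2$ vertices. Ordering the components recursively gives an ordering of width $O(\sqrt{\Delta n})$.

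\subsection{Our Contribution}
Our main result is Theorem~\ref{thm:main}: for every $g$, every $2$-SSG on a sufficiently large graph of Euler genus at most $g$ has a local swap equilibrium, which can be computed in expected polynomial time. This answers the existence question of~\cite{BBLM} for two types on each surface, up to finitely many graphs. Our size threshold is very large, and we do not determine whether exceptional graphs exist. We make no claim about arbitrary graphs or about the convergence of the dynamics.

We complement this with results for more types and for larger swap radii. They include existence for any number of types on all large $8$-grids. Table~\ref{tab} gives an overview.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
graph class & types & swap radius & existence\\
\midrule
almost regular, $4$-grids & any & $\infty$ & \checkmark\ \cite{BBLM}\\
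$8$-grids & $2$ & $\infty$ & \checkmark\ \cite{BBLM}\\
trees & any & $1$ & \checkmark\ \cite{BBLM}\\
\midrule
fixed genus, $n$ large & $2$ & $1$ & \checkmark\ (Thm.~\ref{thm:main})\\
planar & $2$ & $2$ & $\times$ (Thm.~\ref{thm:neg})\\
$K_s$-minor-free, $\Delta\le c_{k,s}\,n$ & fixed $k$ & $1$ & \checkmark\ (Cor.~\ref{cor:minor})\\
$8$-grids, $n$ large & any & fixed & \checkmark\ (Cor.~\ref{cor:radius})\\
planar, fixed $\Delta\ge3$, $n$ large & any & $\frac1{17}\log_\Delta n$ & \checkmark\ (Cor.~\ref{cor:radius})\\
planar, $\Delta=4$ & $2$ & $C\log n$ & $\times$ (Thm.~\ref{thm:neg})\\
\bottomrule
\end{tabular}
\caption{Result overview. A ``\checkmark'' means existence for all type sizes. A ``$\times$'' means that existence fails on infinitely many graphs of the class. The constant $C$ is absolute.}\label{tab}
\end{table}

All our constructions first find a stable coloring with roughly the right numbers of agents, and then correct the numbers by misplacing some agents on purpose. A misplaced agent would find a willing partner elsewhere in the graph, but she finds none nearby. If the maximum degree is sublinear, then she can be put deep inside a region of another color. The difficulty in the main theorem comes from vertices of linear degree. Such a vertex may have to see both colors in large numbers, and its agent is then eager to swap with a misplaced neighbor. We use the embedding to show that one of three kinds of correcting structures is abundant nevertheless.

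\section{Equilibrium Existence for Small Cutwidth}
We begin with two lemmas that are used throughout. For two colors, an agent who moves along a bichromatic edge from $u$ to $v$ obtains utility $1-\U_v-1/\delta_v$. Hence, as in~\cite[Lemma~2.1]{BBLM}, the edge is stable if and only if
\begin{equation}\label{eq:stable}
\U_u+\U_v\ \ge\ 1-\frac1{\min\{\delta_u,\delta_v\}}.
\end{equation}

\begin{lemma}\label{lem:basic}
Let $u$ and $v$ have different colors $i$ and $j$. Their swap is not profitable if
\begin{itemize}
\item[(i)] they are adjacent and $n_v(i)=1$, or
\item[(ii)] $n_u(j)\le n_u(i)$ and $n_v(i)\le n_v(j)$, or
\item[(iii)] $k=2$, they are adjacent, and $\df(u)+\df(v)\le2$.
\end{itemize}
\end{lemma}
\begin{proof}
In (i), the agent from $u$ would get utility $0$. In (ii), a profitable swap would give $\U_u<n_v(i)/\delta_v\le\U_v<n_u(j)/\delta_u\le\U_u$. Part (iii) follows from~\eqref{eq:stable} and $\U_v\ge\frac12-\frac{\df(v)}{2\delta_v}$.
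\end{proof}

\begin{lemma}\label{lem:select}
Let $W$ be a set of vertices of degree at most $d$, and let $D$ be a positive integer. There is an independent set $Q\subseteq W$ with $|Q|\ge|W|/(dD+1)$ in which every vertex $v$ has at most $\lceil\delta_v/D\rceil$ neighbors.
\end{lemma}
\begin{proof}
Split the neighborhood of each $v$ into $\lceil\delta_v/D\rceil$ parts of size at most $D$. Two vertices conflict if they are adjacent or share a part. A vertex of $W$ has at most $dD$ conflicts, so we can choose $Q$ greedily.
\end{proof}

The next theorem shows our approach in its simplest form.

\begin{theorem}\label{thm:cut}
For all integers $k\ge2$ and $d\ge1$ there are $c,C>0$ such that the following holds. If $G$ has at most $dn$ edges and an ordering of width $w\le cn$, then every $k$-SSG on $G$ has a local swap equilibrium of social welfare at least $n-Cw$. Given the ordering, it can be computed in polynomial time.
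\end{theorem}
\begin{proof}
Let $t_1\ge n/k$ and $z=kw$. Give each color $i\ge2$ an interval of $\max\{t_i-z,0\}$ vertices, and give color $1$ the remaining interval. At most $z$ edges are bichromatic. While some vertex sees another color more often than its own, give it that color. Each step decreases the number of bichromatic edges, so there are at most $z$ steps. Afterwards each color $i\ge2$ occurs between $t_i-2z$ and $t_i$ times. It remains to replace at most $2kz$ agents of color $1$ by the missing agents.

Let $d_0=4kd$ and $D=3d_0$. Call $v$ \emph{calm} if it has color $1$ and fewer than $\delta_v/D$ bichromatic edges. The other vertices of color $1$ have total degree at most $Dz$, and at most $n/(2k)$ vertices have degree above $d_0$. So at least $n/(2k)-(D+1)z$ vertices of color $1$ have degree at most $d_0$ and only calm neighbors. For small $c$, Lemma~\ref{lem:select} selects at least $2kz$ of them. Put the missing agents on selected vertices.

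Let $v$ be adjacent to a recolored vertex $u$. If $\delta_v\le D$, then $uv$ is the only bichromatic edge at $v$, and Lemma~\ref{lem:basic}(i) applies. Otherwise $\U_v\ge1-3/D=1-1/d_0$, so the agent at $v$ gains nothing at $u$, and color $1$ is still the most frequent color around $v$. Lemma~\ref{lem:basic}(ii) covers all other edges. Finally, at most $2z+2kz(d_0+1)$ agents have utility below $1$.
\end{proof}

Graphs without a fixed minor have $O(n)$ edges, so~\cite{JLS} yields the following.

\begin{corollary}\label{cor:minor}
For fixed $k$ and $s$ there is $c>0$ such that every $k$-SSG on a $K_s$-minor-free graph with $\Delta\le cn$ has a local swap equilibrium of social welfare $n-O(\sqrt{\Delta n})$.
\end{corollary}

\section{Equilibrium Existence on Surfaces}
We now remove the degree assumption for two types.

\begin{theorem}\label{thm:main}
For every $g$ there is $n_0$ such that every $2$-SSG on a graph of Euler genus at most $g$ with $n\ge n_0$ vertices has a local swap equilibrium. For fixed $g$, it can be computed in expected polynomial time.
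\end{theorem}

Fix $g$ and constants
\[
1\gg\gamma\gg\gamma_1\gg\gamma_2\gg\gamma_3\gg\rho\gg\beta>0,
\]
each sufficiently small in terms of $g$ and the preceding ones. Then let $n$ be sufficiently large. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $g$. We use three standard facts~\cite{MT}: a subgraph of $G$ with $N$ vertices has at most $3N+3g$ edges, $G$ has no $K_{3,2g+3}$ minor, and $G$ has at most $g$ pairwise disjoint nonplanar subgraphs. In particular, the degrees sum to at most $7n$.

A very small minority is easy to place. Let $p_0=10^{-5}$ and suppose that $o\le p_0n$. At least $n/2$ vertices have degree at most $14$. Apply Lemma~\ref{lem:select} to them with $D=500$, and put the orange agents on selected vertices. Each blue vertex has at most one orange neighbor or utility at least $1-2/500>13/14$. So all edges are stable. From now on we assume that $p_0n\le o\le n/2$.

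We will repeatedly use the following procedure. Each participating vertex $v$ \emph{observes} some of its neighbors and has thresholds $\ell_v\le r_v$. If $v$ is orange, it wants to flip its color when fewer than $\ell_v$ observed neighbors are orange. If $v$ is blue, it wants to flip when more than $r_v$ are orange. A \emph{relaxation} first flips orange vertices that want to flip, one at a time, until none is left. It then does the same for blue vertices. The second phase never makes an orange vertex want to flip. So each vertex flips at most twice, and in the end no vertex wants to flip. Under the \emph{majority rule}, both thresholds equal half the number of observed neighbors.

The next lemma allows vertices to ignore two of their neighbors.

\begin{lemma}\label{lem:ignore}
Let $A$ be a set of at most two vertices. A vertex that agrees in color with at least half of its neighbors outside $A$ has deficit at most $2$. An edge between two such vertices is stable.
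\end{lemma}
\begin{proof}
The deficit of such a vertex is at most the number of vertices of $A$ with the other color. For the two ends of a bichromatic edge these numbers sum to $|A|$. Now use Lemma~\ref{lem:basic}(iii).
\end{proof}

\subsection{Hubs and Pieces}
We first separate the vertices of linear degree from the rest of the graph.

\begin{lemma}\label{lem:decomp}
There is $\eps\le\beta^2$, bounded below by a positive function of $\beta$, with the following property. Let $H$ be the set of vertices of degree greater than $\eps n$, called \emph{hubs}. There is a set $E_0$ of at most $\beta n$ edges, including all edges between hubs, such that each component of $G-H-E_0$, called a \emph{piece}, satisfies:
\begin{itemize}
\item[(a)] It is planar and has at most $\eps^9n$ vertices.
\item[(b)] In $G-E_0$ it is adjacent to at most two hubs, which we call \emph{its} hubs.
\item[(c)] If it has two hubs, then its vertices adjacent to both in $G-E_0$, called its \emph{links}, can be numbered $v_1,\dots,v_q$ so that for $i<j<l$, every path in the piece from $v_i$ to $v_l$ contains $v_j$.
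\end{itemize}
\end{lemma}
\begin{proof}
Let $\eps_1=\beta^2$ and $\eps_{i+1}=\eps_i^{20}$. For some $i\le\lceil14/\beta\rceil$, the vertices with degree in $(\eps_{i+1}n,\eps_in]$ have total degree at most $\beta n/2$. Let $\eps=\eps_i$, so that $|H|\le7/\eps$. Put into $E_0$ the edges at these vertices and the edges between hubs. What remains of $G-H$ has maximum degree at most $\eps^{20}n$, and hence an ordering of width $O(\eps^{10}n)$ by~\cite{JLS}. Cut the ordering into at most $2\eps^{-9}$ intervals of at most $\eps^9n$ vertices, and add the $O(\eps n)$ edges between intervals to $E_0$.

At most $g$ of the resulting components are nonplanar. Each triple of hubs is adjacent to at most $2g+2$ components, so $O(\eps^{-3})$ components violate (b).

For (c), suppose that $N\ge3$ components have exactly the hubs $a$ and $b$, and choose an $a$--$b$ path through each. Consider the embedded graph formed by these paths. By Euler's formula, at least $N-g$ of its faces are discs. The boundary of such a disc runs along two paths or along at least four, and the paths have $2N$ sides in total. So at least $N-2g$ faces are discs bounded by two paths, and all but $4g$ paths have such a face on both sides. The component of such a path lies, with its edges to $a$ and $b$, in a disc whose boundary contains $a$ and $b$. The paths $avb$ through its links $v$ cross this disc in a linear order, and each separates the earlier links from the later ones. Thus $O(\eps^{-2})$ further components violate (c).

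The exceptional components have $O(\eps^6n)$ vertices, and so they meet $O(\eps^6n)$ edges outside $E_0$. Add these edges to $E_0$, which dissolves the exceptional components into single vertices without hubs. In total, $|E_0|\le\beta n/2+O(\eps n)\le\beta n$.
\end{proof}

By (c), links that are adjacent in a piece have consecutive indices. Also, a connected subgraph of a piece is adjacent, within the piece, to at most two links outside the subgraph. We will need the following kinds of non-hub vertices. Let $h(v)\le2$ be the number of hubs adjacent to $v$ in $G-E_0$, and put
\[
\varphi(v)=\frac{h(v)}{\delta_v},\qquad \psi(v)=\frac{h(v)+1}{\delta_v}.
\]
\begin{itemize}
\item A \emph{border vertex} is incident to an edge of $E_0$. There are at most $2\beta n$ of them.
\item A vertex $v$ is \emph{thin} if $\varphi(v)\ge1/2$. Its degree is then at most $4$.
\item A \emph{joint} is a non-border link $v_j$ that has degree $2$, or has degree $4$ and $3\le j\le q-2$.
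\item A \emph{site} is a non-border vertex $u$ of degree at most $48$ such that every non-hub neighbor $v$ of $u$ is not thin and satisfies $\varphi(v)\le\varphi(u)$ or $\psi(v)\le\psi(u)$.
\end{itemize}
Typical joints are the vertices of degree $2$ in $K_{2,n-2}$ and the vertices on the equator of a bipyramid. Sites are places where a blue agent can stay inside an orange region if the adjacent hubs are blue. We call border vertices, joints and sites \emph{marked}.

\begin{lemma}\label{lem:marked}
There is an absolute constant $K$ such that a piece with $\mu$ marked vertices has at most $K\max\{1,\mu\}$ vertices. If $\mu=0$, then it contains two adjacent thin vertices.
\end{lemma}
\begin{proof}
Call a vertex of the piece $P$ a \emph{target} if it is marked, or if it is thin and has a thin neighbor in $P$. By (a) and (b), at least half of the vertices of $P$ meet at most $16$ edges outside $E_0$. Start at such a vertex. If it is a border vertex, it is a target. Otherwise, keep moving to a non-hub neighbor with larger $\psi$ until this is impossible or a border vertex is reached. All visited vertices have $\psi\ge1/16$ and thus degree at most $48$. So there are fewer than $144$ steps.

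If the last vertex is not marked, then it has a thin neighbor. This neighbor is a target, because a thin non-border vertex without thin neighbors is a site. Hence each starting vertex is a target, or reaches one along a path of bounded length whose vertices have degree at most $48$. Therefore $P$ contains a target, and $|P|$ is at most a constant times the number of targets. This proves the second claim.

It remains to count targets. A link with $1<j<q$ has two neighbors in $P$, so an unmarked thin link has its index in $\{1,2,q-1,q\}$. Any other unmarked target has degree $2$ and one hub. Unless $|P|=2$, its thin neighbor is marked or a link. So there are $O(\mu+1)$ targets.
\end{proof}

The next lemma says that, if joints are rare, the hubs cannot drive a long chain of flips, whatever their own colors are.

\begin{lemma}\label{lem:erosion}
Let $A\subseteq H$, and let $f$ be the number of joints with both hubs in $A$. Consider a relaxation that starts with $s$ bichromatic edges in $G-A$. Suppose that a vertex $v\notin A$ flips only when at least $0.499\,\delta_v+1$ of its neighbors lie in $A$ or have the other color. Then the vertices outside $A$ that flip have total degree $O(s+f+\beta n)$.
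\end{lemma}
\begin{proof}
It suffices to prove this for one phase and to apply the result twice. Let $F$ consist of $E_0$ and the edges of $G-A$ that are bichromatic when the phase starts. Let $R$ be the set of vertices outside $A$ that flip in the phase. For $v\in R$, let $d_v$ count its edges in $F$. Among its other edges, let $a_v\le2$ count those to $A$, and let $e_v$ count those to vertices of $R$ that flipped earlier. Then
\begin{equation}\label{eq:flip}
e_v+d_v+a_v\ \ge\ 0.499\,\delta_v+1 .
\end{equation}
Let $R_2=\{v\in R:a_v=2\}$, let $R_1=R\setminus R_2$, and let $e=\sum_v e_v\le3|R|+3g$. We have $\sum_v\delta_v\ge2e+\sum_va_v$ and $\sum_va_v\le2|R|-|R_1|$. Summing~\eqref{eq:flip} gives $|R|\le0.501\,(2|R|-|R_1|)+0.002\,e+2|F|$, and hence
\begin{equation}\label{eq:R1}
|R_1|\ \le\ 0.016\,|R|+4|F|+2g .
\end{equation}

All vertices of $R_2$ are links. Call one of them an \emph{anchor} if it is a joint, is incident to $F$, or has a neighbor in $R_1$. There are at most $f+2|F|+2|R_1|$ anchors. Any other $v\in R_2$ has degree at least $3$. By~\eqref{eq:flip}, it has a neighbor in $R_2$ that flipped earlier, and it has two such neighbors if $\delta_v\ge5$.

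Starting from $u_0\in R_2$, step to earlier neighbors $u_1,u_2,\dots$ in $R_2$. If none of $u_0,\dots,u_3$ is an anchor, then $u_0,\dots,u_4$ are five consecutive links of one piece. The middle link $u_2$ has only one earlier neighbor in $R_2$, so its degree is $4$ and it is a joint, a contradiction. Thus every vertex of $R_2$ is within three indices of an anchor, and $|R_2|\le7(f+2|F|+2|R_1|)$. With~\eqref{eq:R1} we get $|R|\le0.24\,|R|+O(|F|+f+1)$. Summing~\eqref{eq:flip} once more bounds the total degree of $R$ by $O(|R|+|F|+1)$.
\end{proof}

We will color the pieces independently at random. Consider the number of vertices with some property that depends only on the coloring of their own piece. By (a), its variance is at most $\eps^9n^2$. By Chebyshev's inequality, any $O(\eps^{-2})$ such numbers are all within $\eps^3n$ of their expectations with probability at least $1/2$. We call an outcome \emph{typical} if this holds for the numbers used in the proof at hand.

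\subsection{Graphs with Many Sites}
Here we keep almost all hubs blue and correct the numbers at sites. A slight bias in the thresholds keeps the hubs blue even if $o=n/2$.

\begin{lemma}\label{lem:sites}
If there are fewer than $\gamma n$ joints and at least $n/(40K)$ sites, then a local swap equilibrium exists.
\end{lemma}
\begin{proof}
Color the hubs blue. Color each piece orange with probability $o/n+\sqrt\gamma$ and blue otherwise, and take a typical outcome. Let
\[
\theta(\delta)=\frac12+\frac1{2\min\{\delta,500\}} .
\]
Run a relaxation in which each vertex $v$ observes all its neighbors and has $r_v=\delta_v\theta(\delta_v)$ and $\ell_v=r_v-1$. The function $\theta(\delta)$ is nonincreasing and $\theta(\delta)-1/\delta$ is nondecreasing. So if $u$ is orange, $v$ is blue, and neither wants to flip, then
\[
1-\U_u-\U_v\ \le\ \theta(\delta_v)-\Big(\theta(\delta_u)-\frac1{\delta_u}\Big)\ \le\ \frac1{\min\{\delta_u,\delta_v\}} .
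\]
By~\eqref{eq:stable}, edges between vertices that do not want to flip are stable.

A vertex $v$ flips only if at least $0.499\,\delta_v+1$ of its neighbors have the other color. By Lemma~\ref{lem:erosion} with $A=H$, the flipped non-hubs have total degree $O(\gamma n)$. Hence $G-H$ ends with $O(\gamma n)$ bichromatic edges, and there are $o+\sqrt\gamma\,n\pm O(\gamma n)$ orange vertices. A hub $a$ starts with at most $0.5002\,\delta_a$ orange neighbors and needs more than $0.501\,\delta_a$ to flip. So the orange hubs also have total degree $O(\gamma n)$.

Call an orange non-hub $v$ of degree at most $500$ \emph{calm} if it is not a border vertex and all its non-hub neighbors are orange. Call an orange non-hub $v$ of larger degree \emph{calm} if it has at most $\delta_v/100$ blue neighbors. Any other orange non-hub $v$ has at least $\delta_v/500$ edges that lie in $E_0$ or are bichromatic edges of $G-H$. So these vertices have total degree $O(\gamma n)$. Initially $\Omega(n)$ sites were orange. All but $O(\gamma n)$ of them are still orange, and are adjacent only to blue hubs and calm vertices. Lemma~\ref{lem:select} with $D=500$ selects $\Omega(n)$ of these sites. Recolor selected sites blue until exactly $o$ vertices are orange.

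Let $u$ be a recolored site and $v$ an orange neighbor. If they swap, the agent from $u$ gains only if $(n_v(\text{blue})-1)/\delta_v>\varphi(u)$, and the agent from $v$ gains only if $n_v(\text{blue})/\delta_v>\psi(u)$. If $\delta_v\le500$, then $n_v(\text{blue})\le h(v)+1$, so $uv$ is stable by the definition of a site. Since $v$ is not thin, $h(v)+1\le(\delta_v+1)/2$, and $v$ does not want to flip. If $\delta_v>500$, then $n_v(\text{blue})/\delta_v\le0.014<1/48\le\psi(u)$, and the same two conclusions hold. Thus only recolored sites can want to flip, and all edges are stable.
\end{proof}

\subsection{Graphs with Few Sites and Few Joints}
In this case most of the graph consists of small components hanging on the hubs. We give an explicit construction with at most one orange hub.

\begin{lemma}\label{lem:cells}
If there are fewer than $\gamma n$ joints and fewer than $n/(40K)$ sites, then a local swap equilibrium exists.
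\end{lemma}
\begin{proof}
Call a piece without marked vertices a \emph{cell}. A cell is a component of $G-H$. By Lemma~\ref{lem:marked}, it has at most $K$ vertices, two of which are thin and adjacent, and the other pieces contain at most $n/20$ vertices. Two cells are \emph{copies} if they have the same hubs and are isomorphic together with their edges to these hubs. Disregard cells with fewer than $\sqrt n$ copies. The remaining cells contain $N\ge0.9n$ vertices.

In each class of copies, color a fraction $o/N\le5/9$ of the cells orange, rounding down. Color everything else blue, and turn two of the orange cells blue again. The number of orange vertices is now $o-1-r$, where $r\ge2$ is bounded independently of $n$. We will recolor only a bounded number of vertices. So there are always enough untouched copies of either color, and blue hubs always have utility above $2/5$.

Let $m_x$ be the current fraction of orange neighbors of a hub $x$. As our last step we may \emph{promote} one hub $x$ with maximum $m_x$, that is, color it orange. Whether or not we do so, every edge that does not meet a two-colored cell is stable. Indeed, the agent at $x$ would get at most $m_x$ at another hub. A blue non-hub outside the two-colored cells has no orange neighbor other than $x$. The agent at a blue hub would get at most $1/3$ in an orange cell, since a link in a cell has degree at least $3$.

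Let $a$ be a hub with maximum $m_a$, and let $C$ be one of the remaining cells that has $a$ as a hub. We only modify copies of $C$. If $|C|=2$, color further copies orange until there are $o$ or $o-1$ orange vertices, and promote a hub in the latter case. So let $|C|\ge3$. Of two adjacent thin vertices in $C$, one then has two neighbors in $C$ and is a link of degree $4$. In particular, $C$ has a second hub $b$.

\medskip\noindent\textbf{Case 1: $m_a\le2/5$.} All hubs stay blue, and they are happy. Color further copies orange until there are at least $o$ orange vertices. Let $u$ maximize $\varphi$ in $C$, and remove the surplus by coloring $u$ blue in distinct orange copies. The agent at $u$ gains nothing by moving to a neighbor $v$. The agent at a hub would get $\varphi(v)$ there. We have $\varphi(v)\le1/2$, as otherwise $u$ and $v$ would be adjacent links of degree $3$ and $|C|=2$. At the other vertices of the copy she would get at most $1/3$. So all edges are stable.

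\medskip\noindent\textbf{Case 2: $m_a>2/5$.} In the constructions below, every hub has utility above $2/5$. For $x\in\{a,b\}$, a \emph{least neighbor} of $x$ is a neighbor of $x$ in $C$ of minimum degree. Suppose that $a$ and $b$ have different colors, and that in some copy a least neighbor $u$ of $x$ is the only vertex with the color of $x$. Then all edges at this copy are stable, except possibly an edge from $u$ to the other hub. Indeed, the agent at $u$ has utility $1/\delta_u$ and gets no more elsewhere in the copy. The agent at $x$ would get a positive utility only at a common neighbor $v$ of $x$ and $u$. This utility is $1/\delta_v\le1/3$, since $\delta_v=2$ would force $\delta_u=2$ and $|C|=2$.

\emph{Case 2a: some least neighbor of $a$ is not a link.} Color it orange in $r$ blue copies, and promote $a$.

\emph{Case 2b: some least neighbor of $b$ is not a link.} Let $t=\lceil r/\eps\rceil$. Color $t$ further copies orange, and color this least neighbor blue in $t|C|-r$ orange copies. This increases $m_a$ by at least $t/n$ and $m_b$ by at most $r/\delta_b\le t/n$. So we may promote $a$.

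Otherwise all least neighbors of $a$ and of $b$ are links, and they have a common degree $3$ or $4$.

\emph{Case 2c: this degree is $3$.} Color a least neighbor orange in $r$ blue copies, and promote whichever of $a,b$ now has the larger orange fraction. The agent at the other hub would get only $1/3$ at such a link.

\emph{Case 2d: this degree is $4$.} Then every thin vertex of $C$ is a link of degree $4$, and every other neighbor of a hub in $C$ has degree at least $5$. Let $S$ be a path of two or three thin vertices. Give $S$ a color $\sigma$ in a copy of the other color. We claim that all edges at this copy are stable if exactly one of $a,b$ has color $\sigma$, and also if both have color $\sigma$ and $S$ has no thin neighbor outside $S$.

The vertices of $S$ are happy, and the agent at a hub of the other color would get at most $1/4$ in $S$. Consider a neighbor $w\notin S$ of $S$ in the copy. If $w$ is adjacent to no hub, it has at most two neighbors of color $\sigma$. If $w$ is a link, it has only one neighbor in $S$, by Lemma~\ref{lem:decomp}(c). So if $w$ is adjacent to a hub, then either $\delta_w\ge5$ and $n_w(\sigma)\le3$, or $w$ is thin and $n_w(\sigma)=2$. In all cases $\df(w)\le2$, and the agent at an adjacent hub of color $\sigma$ would get at most $2/5$ at $w$. At the remaining vertices she would get at most $1/3$. This proves the claim.

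If $r$ is even or $C$ has a path of three thin vertices, color such paths with $r$ vertices in total orange in distinct blue copies. Then promote whichever of $a,b$ has the larger orange fraction. Otherwise keep all hubs blue and color $r+1$ further copies orange. The surplus $(r+1)(|C|-1)$ is even, and we remove it by coloring thin pairs blue in distinct orange copies.
\end{proof}

\subsection{Graphs with Many Joints}
Assume now that there are at least $\gamma n$ joints. In each piece, keep the joints whose indices lie in a most frequent residue class modulo $3$. Let $J$ be the set of kept joints. Two vertices of $J$ in the same piece have distance at least $3$ in that piece. Deleting $J$ breaks the pieces into components, which we call \emph{fragments}. A fragment is adjacent to at most two vertices of $J$, and it is \emph{closed} if it has no border vertex. A vertex of $J$ is a \emph{pivot} if all adjacent fragments are closed. All but $4\beta n$ vertices of $J$ are pivots, so there are at least $\gamma n/4$ pivots.

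Let $v_j\in J$ have degree $4$. Since $3\le j\le q-2$, its two non-hub neighbors are inner vertices of a $v_1$--$v_q$ path in the piece. So they lie in different fragments. Each of them has a neighbor in its own fragment and no second neighbor in $J$.

Call pivots and vertices of closed fragments \emph{inert}. Suppose that closed fragments are monochromatic and that each pivot of degree $4$ agrees with one of its non-hub neighbors. By the previous paragraph, every inert vertex then agrees with at least half of its non-hub neighbors, however the other vertices are colored. A pivot is \emph{free} if it has degree $2$ or its two non-hub neighbors have different colors. Recoloring free pivots preserves all of these properties.

To \emph{$p$-color} a piece, color each of its fragments and joints of degree $2$ independently, orange with probability $p$ and blue otherwise. Then let each other vertex of $J$ copy a random one of its two non-hub neighbors. Every vertex becomes orange with probability $p$. For either color, a pivot becomes free and gets that color with probability at least $p(1-p)$.

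We want to correct the numbers at free pivots. This requires that their hubs do not change color in response.

\begin{lemma}\label{lem:joints}
If there are at least $\gamma n$ joints and $\Delta\le(1-\rho)n$, then a local swap equilibrium exists.
\end{lemma}
\begin{proof}
Let $q_{ab}$ be the number of pivots with hubs $a$ and $b$, let $q_a=\sum_bq_{ab}$, and let $\kappa=p_0/16$. For numbers $\xi_a\in\{0,\frac13,\frac23,1\}$, one for each hub, define
\[
d_{ab}=\kappa(\xi_a+\xi_b)q_{ab},\qquad
p=\frac1n\Big(o-\sum_{\{a,b\}}d_{ab}\Big),\qquad
\Lambda_a=\Big(p-\frac12\Big)\delta_a+\sum_bd_{ab}.
\]
Then $p_0/2\le p\le1/2$. As a function of $\xi_a$, the number $\Lambda_a$ is affine with slope $\kappa q_a(1-\delta_a/n)\ge\kappa\rho q_a$. Call $a$ \emph{firm} if $|\Lambda_a|\ge\kappa\rho q_a/8$. For independent uniform $\xi_a$, each hub is firm with probability at least $3/4$. Fix a choice for which at least half of the pivots have two firm hubs.

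Color the hubs blue and take a typical $p$-coloring of all pieces. For each pair $\{a,b\}$, turn $\lfloor d_{ab}\rfloor$ of its free blue pivots orange, or all of them if there are fewer. Since $p(1-p)\ge4\kappa$ and $d_{ab}\le2\kappa q_{ab}$, any shortfall is at most $\eps^3n$, and the pair keeps at least $2\kappa q_{ab}-\eps^3n$ free pivots of each color. There are now $o\pm O(\eps n)$ orange vertices, and each hub $a$ has $\delta_a/2+\Lambda_a\pm O(\eps^2n)$ orange neighbors.

Run a relaxation with the majority rule. Hubs and border vertices observe all their neighbors, and the other vertices observe only their non-hub neighbors. Inert vertices never flip. Consider the number of bichromatic edges of $G-H$ with a non-inert end, which is initially $O(\beta n)$. When a non-hub $v$ flips, this number drops by at least one, except that a border vertex may add back as much as its number of hub neighbors. Border vertices have $O(\beta n)$ edges to hubs and flip at most twice. Hence $O(\beta n)$ non-hubs flip, and they have $O(\beta n)$ edges to hubs.

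Let each hub $a$ now have $\delta_a/2+\Lambda'_a$ orange neighbors. Then $\sum_a|\Lambda'_a-\Lambda_a|=O(\beta n)$. So the hubs with $|\Lambda'_a-\Lambda_a|>\kappa\rho q_a/16$ are adjacent to $O(\beta n/\rho)$ pivots. It follows that for at least a quarter of the pivots, both hubs $a$ satisfy $|\Lambda'_a|\ge\kappa\rho q_a/16$. For each pair $\{a,b\}$ of such hubs we may recolor up to $\kappa\rho q_{ab}/16$ free pivots, and all hubs remain happy. This allows $\Omega(\rho\gamma n)$ single steps in either direction. The number of orange vertices is $o\pm O(\beta n)$, so we can make it exactly $o$.

In the final coloring, hubs and border vertices are happy. Every other vertex agrees with at least half of its neighbors other than the hubs of its piece, and two adjacent such vertices lie in the same piece. By Lemmas~\ref{lem:ignore} and~\ref{lem:basic}(iii), all edges are stable.
\end{proof}

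One case remains. If a vertex is adjacent to all others and $o=n/2$, then it is unhappy in every profile. So an almost dominating vertex needs a separate argument.

\begin{lemma}\label{lem:dom}
If there are at least $\gamma n$ joints and some hub $a$ has degree greater than $(1-\rho)n$, then a local swap equilibrium exists.
\end{lemma}
\begin{proof}
For each hub $c\ne a$, the \emph{group of $c$} consists of the pieces with hubs $a$ and $c$. All other pieces form the \emph{leftover group}. The pieces that do not have $a$ as a hub contain $O(\rho n)$ vertices. So the leftover group has $O(\rho n)$ joints and $O(\rho n)$ edges to hubs other than $a$. List the non-hubs so that each group and each piece is consecutive. Whenever the group of a hub is monochromatic, we initially give the hub that color. The other hubs start with arbitrary colors.

\medskip\noindent\textbf{Case 1.} Suppose that some group has at least $\gamma_3n$ pivots and that a fraction $p\in[\gamma_3,1-\gamma_3]$ of its vertices lies among the first $o$ of the list. It is the group of a hub $b$. Color the earlier groups orange and the later ones blue, and take a typical $p$-coloring of the group of $b$. Run a relaxation with the majority rule in the graph $G-\{a,b\}$. The inert vertices in the group of $b$ never flip. Only $O(\rho n)$ bichromatic edges of $G-\{a,b\}$ meet any other vertex, and each flip decreases their number. So there are $O(\rho n)$ flips.

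The group of $b$ has $\Omega(\gamma_3^2n)$ free pivots of each color. By recoloring some of them we obtain three colorings of $G-\{a,b\}$, with $o-2$, $o-1$ and $o$ orange vertices. For $x\in\{a,b\}$, let $M_x$ be the number of orange minus the number of blue neighbors of $x$ outside $\{a,b\}$ in the second coloring. In the first and third this difference is $M_x-2$ and $M_x+2$. By Lemma~\ref{lem:ignore}, only edges at $a$ and $b$ need to be checked.

If $M_a,M_b\le-2$, take the third coloring and color $a,b$ blue. If $M_a,M_b\ge2$, take the first and color them orange. Both are then happy, and we are done. Otherwise write $\{a,b\}=\{x,y\}$ with $M_x\ge M_y$, so that $M_x\ge-1$ and $M_y\le1$. Take the second coloring, and color $x$ orange and $y$ blue. Then
\[
\df(x)+\df(y)\le\max\{0,1-M_x\}+\max\{0,1+M_y\}\le2,
\]
so a possible edge $xy$ is stable. Every other vertex $v$ has deficit at most $1$. If $v$ is happy, its edges to $x$ and $y$ are stable. If not, it meets at least $\delta_v/2-1$ bichromatic edges of $G-\{a,b\}$. An inert vertex in the group of $b$ meets at most one such edge, so $\delta_v=O(\rho n)$ in any case. Hence each $z\in\{x,y\}$ has $\delta_z\ge\gamma_3n\ge2\delta_v$, and $\U_z+\U_v\ge1-\frac1{\delta_z}-\frac1{2\delta_v}\ge1-\frac1{\delta_v}$. By~\eqref{eq:stable}, these edges are stable too.

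\medskip\noindent\textbf{Case 2.} Otherwise there is a prefix of the list that consists of whole pieces, has length within $\gamma_3n$ of $o$, and splits no group with at least $\gamma_3n$ pivots. Color it orange and the rest blue. We distinguish two situations.
\begin{itemize}
\item[(I)] Each color has at least $\gamma_2n$ pivots. Call both colors \emph{rich}, and put $\lambda=\gamma_3$ and $\mu=\gamma_2$.
\item[(II)] One color has fewer than $\gamma_2n$ pivots. Call the other color \emph{rich}. Move the end of the prefix by $\gamma_1n$ positions, rounded to a whole piece, so that the rich color grows. Put $\lambda=\gamma_2$ and $\mu=\gamma/5$.
\end{itemize}
In both situations, a rich color has at least $\mu n$ pivots, and the split group, if there is one, has $O(\lambda n)$ joints. Let $A$ consist of $a$ and the hub of the split group, if there is such a hub. Then $G-A$ has $O(\rho n)$ bichromatic edges.

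Run a relaxation in $G-a$. Neighbors of $a$ use the majority rule, and any other vertex $v$ has $\ell_v=(\delta_v-1)/2$ and $r_v=(\delta_v+1)/2$. Afterwards every vertex other than $a$ has deficit at most $1$, whichever color $a$ gets. Since $a\in A$, Lemma~\ref{lem:erosion} applies. So $O(\lambda n)$ vertices flip, and $G-A$ ends with $O(\lambda n)$ bichromatic edges. In (I) there are now $o\pm O(\gamma_3n)$ orange vertices. In (II) the rich color has a surplus between $\gamma_1n/2$ and $2\gamma_1n$.

\smallskip\emph{Reserved blocks.} The \emph{block} of a pivot $s$ consists of $s$, the fragments adjacent to $s$, and the other vertices of $J$ adjacent to these fragments. A vertex lies in at most three blocks, a block meets at most four others, and disjoint blocks are not adjacent. Let $L=\lceil6/\mu\rceil$. For each rich color, at least $\mu n/10$ pivots that initially had this color have pairwise disjoint blocks of size at most $L$. Discard a block if
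\begin{itemize}
\item it lies in the split group or in the leftover group, or its pivot has flipped;
\item it contains a non-neighbor of $a$ or meets a bichromatic edge of $G-A$; or
\item it lies in the group of a hub $c$ with more than $\delta_c/4$ neighbors that are in $A$ or differ from $c$ in color.
\end{itemize}
This discards $O(\lambda n)$ blocks, since the hubs in the last item have total degree $O(\lambda n)$. Each remaining block is monochromatic and has the color of the hub $c$ of its group. The group of $c$ has at most $\delta_c$ blocks, and we reserve as many as possible up to $\delta_c/(4L)$. Then $c$ stays happy however we color $a$ and the reserved blocks. Each rich color has $\Omega(\mu^2n)$ reserved blocks, which is far more than the error we have to correct. We can modify them in two ways.

\smallskip\emph{First modification, valid if $a$ ends up happy.} In the block of $s$, recolor one fragment $T$ adjacent to $s$, where $T=\emptyset$ if $\delta_s=2$, and optionally recolor $s$. Every vertex of the block still agrees with at least half of its non-hub neighbors, and the edges from the block to other non-hubs stay monochromatic. Both hubs are happy, so all edges at the block are stable by Lemmas~\ref{lem:ignore} and~\ref{lem:basic}(iii). With $N$ blocks of one color we can recolor exactly $e$ vertices whenever $L^2\le e\le N$. Indeed, take blocks until the numbers $|T|+1$ first sum to at least $e$. This uses at least $L$ blocks and overshoots by less than $L$, so we can leave the right number of pivots unchanged. In (I) we can work in both colors, and thus also realize net changes smaller than $L^2$.

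\smallskip\emph{Second modification, valid if $a$ ends up with deficit at most $1$ and the color opposite to the block.} Recolor a single vertex $u$ of minimum degree in the block. We have $\delta_u\le\delta_s\le4$, and we can choose $u\notin J\setminus\{s\}$, so that its non-hub neighbors lie in the block. The agent at $u$ has utility $1/\delta_u$ and would get $1/\delta_v\le1/\delta_u$ at such a neighbor $v$. We have $\delta_v\ge3$, since otherwise $\{u,v\}$ would be a component of $G-H$ without a link. So the agent at $a$ would get at most $1/3<\U_a$ in the block. A possible edge $uc$ is stable because $c$ is happy and $\df(u)\le2$.

\smallskip\emph{The color of $a$.} All vertices of reserved blocks are adjacent to $a$. So there is an integer $M$ such that, after any modifications that leave $o$ orange vertices in $G-a$, the hub $a$ has exactly $M$ more orange than blue neighbors. With $o-1$ orange vertices this difference is $M-2$. If $M\le0$, reach $o$ by first modifications and color $a$ blue. If $M\ge2$, reach $o-1$ by first modifications and color $a$ orange. In both cases $a$ is happy.

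If $M=1$, use second modifications. If $G-a$ currently has at least $o$ orange vertices, reduce their number to $o$ and color $a$ blue. Otherwise increase it to $o-1$ and color $a$ orange. In both cases $\df(a)=1$. In (II), all of these corrections only need blocks of the rich color. Finally, every edge that meets no modified block joins two vertices of deficit at most $1$, and is therefore stable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $o\le p_0n$ was settled at the start of this section. Lemmas~\ref{lem:sites} and~\ref{lem:cells} cover graphs with fewer than $\gamma n$ joints, and Lemmas~\ref{lem:joints} and~\ref{lem:dom} cover all others. For fixed $g$, the numbers of hubs, of classes of cells and of choices of $(\xi_a)_{a\in H}$ are bounded. The decomposition, the relaxations and the selections take polynomial time. A random coloring is typical with probability at least $1/2$, and we can test this and repeat.
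\end{proof}

\section{The Influence of the Swap Radius}
We now ask how much locality is needed. If neighborhoods grow slowly, then agents may be allowed to move much further, and the number of types is irrelevant.

\begin{theorem}\label{thm:radius}
Let $r\ge1$. Suppose that every ball of radius $r+1$ in $G$ has at most $B$ vertices and that $G$ has cutwidth $w\le n/(600B^8)$. Then for every $k$, every $k$-SSG on $G$ has an equilibrium of radius $r$.
\end{theorem}
\begin{proof}
Call an agent \emph{lonely} if no other agent of her type is within distance $r+1$. She gains nothing from a swap at distance at most $r$.

Suppose that a vertex set $R$ is to be filled with entire types, each of size at most $|R|/(2B)$. A switching argument in the style of Sauer and Spencer~\cite{SS} makes all these agents lonely. Let the agent at $v\in R$ not be lonely. At most $|R|/2$ vertices of $R$ have a color that occurs within distance $r+1$ of $v$. At most $|R|/2$ lie within distance $r+1$ of a vertex with the color of $v$. Both sets contain $v$, so some $u\in R$ lies in neither. Exchanging the colors of $u$ and $v$ decreases the number of equally colored pairs at distance at most $r+1$. Taking $R=V$, we are done unless some type, say type $1$, has more than $n/(2B)$ agents.

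Call a type \emph{small} if it has at most $n/(8B^3)$ agents, and \emph{large} otherwise. If the small types have at least $n/(4B^2)$ agents in total, place them as lonely agents on a prefix $R$ of an optimal ordering. Otherwise let $R=\emptyset$ and leave them unplaced. Put $z=8B^3w\le n/(75B^5)$. Give each large type $i\ne1$ an interval of $t_i-z$ vertices, and give type $1$ the rest. Recolor within $G-R$ as in the proof of Theorem~\ref{thm:cut}. This takes at most $z$ steps. Afterwards at most $z$ edges leave $R$ or are bichromatic in $G-R$. Only color $1$ has a surplus, and at most $16B^3z+n/(4B^2)$ agents are missing.

All but $2Bz$ vertices of color $1$ are centers of balls of radius $r+1$ that are entirely of color $1$. We can greedily choose at least $n/(2B^2)-2z$ such centers at pairwise distance greater than $r+1$. This is enough for the missing agents, who are lonely there.

Finally, consider two agents of different types at distance at most $r$, neither of whom is lonely. Neither is adjacent to a recolored center, since otherwise both would lie in its ball and have type $1$. So Lemma~\ref{lem:basic}(ii) applies.
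\end{proof}

An $8$-grid has $B\le(2r+3)^2$ and $w=O(\sqrt n)$. A planar graph of fixed maximum degree $\Delta\ge3$ has $B\le\Delta^{r+2}$ and $w=O(\sqrt n)$. This gives the following.

\begin{corollary}\label{cor:radius}
For any number of types and any type sizes, an equilibrium of radius $r$ exists on all sufficiently large $8$-grids if $r$ is fixed, and on all sufficiently large planar graphs of fixed maximum degree $\Delta\ge3$ if $r\le\frac1{17}\log_\Delta n$.
\end{corollary}

We conclude by showing that the radius in Theorem~\ref{thm:main} is optimal and that the logarithmic radius is of the right order.

\begin{theorem}\label{thm:neg}
For $2$-SSGs with $o=n/2$, there are arbitrarily large planar graphs
\begin{itemize}
\item[(i)] without an equilibrium of radius $2$;
\item[(ii)] of maximum degree $4$ and diameter $O(\log n)$ without a swap equilibrium.
\end{itemize}
\end{theorem}
\begin{proof}
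Take a graph $F$ with an odd number $N\ge5$ of vertices and attach a leaf to each vertex. There are $N$ agents of each color. Call a vertex of $F$ \emph{split} if its leaf has the other color. Since $N$ is odd, some vertex is split. If $v$ is split, then the agent on its leaf has a profitable swap with the agent at any $u\ne v$ that has the color of $v$ and $\U_u<1$.

(i) Let $F$ be a wheel with center $z$, and consider an equilibrium of radius $2$ in which, by symmetry, $z$ is blue. By the observation above, a neighbor of a split vertex that shares its color has utility $1$.

Suppose that $z$ is split. Then one blue rim vertex would force the whole rim and its leaves to be blue, which is too many. So the rim is orange and its leaves are blue. This gives adjacent split vertices of the same color, a contradiction. Hence $z$ is not split. No blue rim vertex is split either, since $\U_z=1$ would require $N+1$ blue agents. Thus every orange leaf hangs on an orange rim vertex. So at least $N/2$ rim vertices are orange, and $\U_z\le1/2$.

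Let $v$ be a split vertex, which must be an orange rim vertex. Its rim neighbors are adjacent to $z$, so they cannot be orange with utility $1$. Hence they are blue and $\U_v=0$. As $\delta_v=4$, the edge $vz$ violates~\eqref{eq:stable}.

(ii) Take two complete binary trees of equal depth, identify their leaves in order, and subdivide one edge. The resulting graph $F$ is planar and $2$-connected, and it has odd order, maximum degree $3$ and logarithmic diameter. Let $v$ be split in a swap equilibrium. Then every other vertex of its color has utility $1$. The graph without $v$ and its leaf is connected, so it is monochromatic. But it has $2N-2>N$ vertices.
\end{proof}

\section{Conclusion and Open Problems}
We have shown that on a fixed surface, restricting swaps to neighbors guarantees an equilibrium in every sufficiently large game with two types, and that no larger swap radius does. For minor-free graphs of sublinear maximum degree, existence extends to any fixed number of types and comes with almost optimal social welfare.

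Several questions remain. We do not know whether any planar graph lacks a local swap equilibrium, so the size threshold in Theorem~\ref{thm:main} may be unnecessary. We also do not know whether the theorem holds for three or more types, since Lemma~\ref{lem:ignore} relies on having two colors. It would be interesting to decide whether it extends to all classes that exclude a minor, or to all large graphs of bounded degree, including expanders. Finally, our equilibria are constructed centrally, and we leave open whether the agents reach one by profitable local swaps on planar graphs.

\end{document}
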